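\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Cdim}{\operatorname{Cdim}}
\newcommand{\SCdim}{\operatorname{SCdim}}
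\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}

\title{A Characterization of Learnability in\\ Contextual Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite partial monitoring games in which the learner sees a context and competes with an arbitrary class of policies. For every game and every class, we show that sublinear regret against an oblivious adversary is possible if and only if a combinatorial parameter, the sequential confusion dimension, is finite. A non-sequential version $d$ of this parameter characterizes learnability when the contexts are known in advance or the data are i.i.d. In these two settings, the regret is either linear or $\widetilde O(d^{1/(h+2)}T^{(h+1)/(h+2)})$, where $h$ is a Helly number of the game. This bound is attained for every $h$ and $d$. Thus each of the exponents $2/3,3/4,4/5,\dots$ occurs, although a learnable finite game without contexts always has regret $O(T^{2/3})$.
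\end{abstract}

\section{Introduction}

Partial monitoring is a model of sequential decision making in which the loss of an action and the feedback it produces are specified separately. It contains full-information prediction, bandits, apple tasting and dynamic pricing. When there are finitely many actions and outcomes and the benchmark is a fixed action, the minimax regret over $T$ rounds is $0$ or of order $\sqrt T$, $T^{2/3}$ or $T$ \citep{bartok14,ls19}. In many applications, however, the learner first sees a context, such as a customer or an item to inspect, and the benchmark is a policy that maps contexts to actions. For which games and which policy classes is sublinear regret possible?

Answers are known for particular games. The Littlestone dimension characterizes online classification with full information \citep{littlestone88,bps09}, with bandit feedback and finitely many labels \citep{dh13}, and with apple tasting feedback \citep{hll00,apple24}. In all of these games, the difference between the losses of any two actions can be estimated from the feedback. A general game lacks this property. A class may be learnable nonetheless, because it may never force a comparison that the feedback cannot support. One might hope to check the complexity of the class and the adequacy of the feedback separately, but this fails. We exhibit a class that is learnable against an adversary with full information, and learnable from the actual feedback with i.i.d.\ data, yet not learnable against an adversary from the actual feedback. We know of no earlier characterization that covers all finite games.

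This paper gives one. The obstruction to learning is a \emph{confusing pattern}. It consists of a few possible worlds that generate the same feedback, while every action has positive regret in some fixed mixture of them. The \emph{sequential confusion dimension} is the largest depth of a tree of contexts on which the class realizes all the worlds of such a pattern. The \emph{confusion dimension} uses paths in place of trees.

\begin{theorem*}[Informal]
Fix a finite game and a policy class.
\begin{enumerate}
\item The class is learnable with adversarial contexts and outcomes if and only if its sequential confusion dimension is finite.
\item It is learnable with known contexts, or with i.i.d.\ data, if and only if its confusion dimension $d$ is finite. The regret is then $\widetilde O(d^{1/(h+2)}T^{(h+1)/(h+2)})$, where $h$ is at most the number of actions.
\item For all $h,d\ge1$, some fixed game and class attain this rate.
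\end{enumerate}
\end{theorem*}

A learnable class can have infinite VC dimension, so we cannot replace it by a small set of experts that imitate its members. We work instead with tuples of policies, viewed as functions with several outputs. A finite dimension yields a realizable predictor for such tuples, whose predictions are sets that contain no confusing pattern. This predictor needs labels that the game never reveals. For adversarial contexts, we run it on a sparse subsequence of rounds, with labels simulated from a posterior. For known contexts, we enumerate its runs and use them to refine a random cover of the class.

The first part of the theorem is qualitative, since its proof uses Ramsey's theorem and gives no useful rate. Our adversaries are oblivious, our learners are not computationally efficient, and our constants depend on the game.

\subsection{Related works}

Partial monitoring goes back to \citet{rustichini99}. For games without contexts, \citet{ps01} characterized learnability, and \citet{cls06} showed that every learnable finite game has regret $O(T^{2/3})$. \citet{lattimore22} found other exponents by allowing infinitely many outcomes or by changing the definition of regret. Contexts have been studied under linear models \citep{bs12,klk20}. The general upper bounds of \citet{frss22} depend on the logarithm of the number of decisions, which here would be policies. With full information, \citet{unified25} characterize online learnability for general bounded losses. \citet{pour26} and \citet{hanneke26} study several feedback models for prediction with multiple correct answers.

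In the batch setting, \citet{wnr20} give conditions for realizable classification from indirect supervision. \citet{bressan25} and \citet{trauger25} characterize learnability for families of losses on finite label spaces. Our confusion dimension is related to the cube dimensions of \citet{bressan25} and to the mutual VC dimension of \citet{hp23}, who also pass to pairs of hypotheses.

Our proofs borrow several techniques. Bounding minimax regret through Bayesian regret and mutual information follows \citet{rvr16} and \citet{ls19}. Running a realizable online learner on a subsample, with guesses for unobserved outputs, is due to \citet{multi24}, building on \citet{bps09} and \citet{hopkins22}. Lemma~\ref{lem:soa} adapts the Standard Optimal Algorithm of \citet{littlestone88}. Lemma~\ref{lem:ramsey} is a time-ordered form of decorrelation by conditioning \citep{montanari08,rt12}. Lemma~\ref{lem:product} adapts the disambiguation argument of \citet{ahhm21}.

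\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$, and let $\Delta(S)$ be the set of probability distributions on a finite set $S$. Entropy $H$, mutual information $I$ and $\KL$ use natural logarithms. We use Pinsker's inequality in the form $\norm{p-q}\le\sqrt{2\KL(p\|q)}$.

\subsection{The Learning Settings}

A \emph{game} consists of finite sets $\A$ of actions and $\Y$ of outcomes, a loss $L:\A\times\Y\to[0,1]$, and a feedback function $\Phi$ on $\A\times\Y$. It also specifies a nonempty set $\Sigma\subseteq\A$ of actions that policies may take. One may always choose $\Sigma=\A$. A \emph{policy class} is a nonempty set $\F\subseteq\Sigma^{\X}$, where $\X$ is an arbitrary set of contexts. We write $\F|_{x_1,\dots,x_n}=\{(f(x_1),\dots,f(x_n)):f\in\F\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the game, and $\widetilde O$ also hides logarithms.

In round $t\in[T]$, the learner sees $x_t$, chooses a possibly random $a_t\in\A$, and observes only $\Phi(a_t,y_t)$. It knows the game, $\F$ and $T$. Its regret is
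\[
\sup_{f\in\F}\ \E\sum_{t=1}^T\big[L(a_t,y_t)-L(f(x_t),y_t)\big].
\]
We consider three settings.
\begin{itemize}
\item \emph{Adversarial}: the sequence $(x_t,y_t)_{t\le T}$ is arbitrary and is fixed before play.
\item \emph{Transductive}: the same, but the learner is shown $x_1,\dots,x_T$ in advance.
\item \emph{Stochastic}: the pairs are i.i.d.\ from an unknown distribution. We take its support to be countable, to avoid questions of measurability.
\end{itemize}

\begin{definition}[Learnability]
In each setting, $\Reg_T(\F)$ is the infimum over learners of the worst-case regret. The class is learnable if $\limsup_{T\to\infty}\Reg_T(\F)/T\le0$.
\end{definition}

\subsection{Confusing Patterns and Their Dimensions}

The \emph{hidden state} of a round is the pair $z=(b,y)\in\Z:=\Sigma\times\Y$ formed by the action of the benchmark and the outcome. Put $\ell(a,z)=L(a,y)-L(b,y)$. For $p\in\Delta(\Z)$, put
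\[
\ell(a,p)=\E_{z\sim p}\,\ell(a,z),\qquad \val(p)=\min_{a\in\A}\ell(a,p).
\]
The function $\val$ is concave, at most $1$, and $1$-Lipschitz for $\norm{\cdot}$. The \emph{signal law} $\omega(p)$ is the law of $(a,\Phi(a,y))$, where $(b,y)\sim p$ and $a$ is independent and uniform on $\A$. It is linear in $p$ and depends only on the law of $y$. Two distributions have the same signal law exactly when every action produces the same distribution of feedback under both. For nonempty $B\subseteq\Sigma$, let $P_B=\Delta(B\times\Y)$.

\begin{definition}[Confusing Pattern]\label{def:pattern}
A pattern of width $m$ is a set $\V$ of tuples $v=(v_1,\dots,v_m)$ of nonempty subsets of $\Sigma$. Its elements are called branches, and the indices $j\in[m]$ are called worlds. The pattern is confusing if there are $\lambda\in\Delta([m])$, $\nu\in\Delta(\V)$ and $p_{j,v}\in P_{v_j}$ such that
\[
\omega(p_{1,v})=\dots=\omega(p_{m,v})\ \text{ for every }v\in\V,
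\qquad
\val\Big(\sum_{j,v}\lambda_j\nu_v\,p_{j,v}\Big)>0.
\]
The empty pattern is not confusing. A tuple $v$ is confusing if $\{v\}$ is.
\end{definition}

A sequence $(x_1,v^1),\dots,(x_n,v^n)$ of contexts and $m$-tuples of nonempty sets is \emph{realizable} if
\[
v^1_j\times\dots\times v^n_j\subseteq\F|_{x_1,\dots,x_n}\qquad\text{for every }j\in[m].
\]
Contexts may repeat. Every subsequence of a realizable sequence is realizable. A \emph{$\V$-tree} of depth $n$ assigns a context to each string in $\V^{t-1}$, for $t\in[n]$. Each path $(v^1,\dots,v^n)\in\V^n$ gives a sequence $(x_t,v^t)_{t\le n}$, where $x_t$ is the context assigned to $(v^1,\dots,v^{t-1})$.

\begin{definition}[Confusion Dimensions]
The class $\F$ shatters $\V$ to depth $n$ if every path of some $\V$-tree of depth $n$ is realizable. The sequential confusion dimension $\SCdim(\F)$ is the supremum of the depths to which $\F$ shatters a confusing pattern. The confusion dimension $\Cdim(\F)$ is the same supremum over confusing patterns with one branch. An empty supremum is $0$.
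\end{definition}

Thus $\Cdim(\F)\ge n$ means that, for some confusing tuple $(B_1,\dots,B_m)$, a single projection $\F|_{x_1,\dots,x_n}$ contains all the cubes $B_1^n,\dots,B_m^n$. Only finitely many patterns matter.

\begin{lemma}\label{lem:width}
Every confusing pattern has a confusing projection onto at most $|\A|$ worlds. If $\SCdim(\F)=\infty$, then a single confusing pattern is shattered to every depth. If $\Cdim(\F)=\infty$, this pattern can be taken to have one branch.
\end{lemma}

\begin{proof}
Let $\bar p_j=\sum_v\nu_vp_{j,v}$. The zero-sum game with rows $j$, columns $a$ and payoff $\ell(a,\bar p_j)$ has positive value. Its row player has an optimal strategy supported on at most $|\A|$ rows. Keep those worlds. When branches become equal, add their weights and average their distributions in proportion to $\nu$, keeping any one of them if all these weights vanish. The resulting pattern is confusing. It is shattered whenever the original is, by keeping one preimage of each branch. Finally, there are finitely many patterns of width at most $|\A|$, and shattered trees can be truncated.
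\end{proof}

\begin{definition}[Helly Number]
The Helly number of the game is the least $h\ge1$ such that every confusing tuple has a confusing subtuple of length at most $h$.
\end{definition}

By Lemma~\ref{lem:width}, $h\le|\A|$.

\medskip\noindent\textbf{Remark.}
Suppose that $\omega(p)$ determines all differences $\ell(a,p)-\ell(a',p)$, as it does with full information or bandit feedback. Then $\val$ is affine on each set of distributions with a common signal law. Hence every confusing pattern has a confusing projection onto one world, and $h=1$. For binary classification, a pattern of width one is confusing exactly when both labels appear in it. In that case $\Cdim$ is the VC dimension and $\SCdim$ is the Littlestone dimension.

\subsection{Two Standard Tools}

The error bound of \citet{hoffman52} states that, for a polytope $P$ and a linear map $\omega$, there is a constant $\kappa$ such that every $p\in P$ is within $\ell_1$ distance $\kappa\norm{\omega(p)-u}$ of $P\cap\omega^{-1}(u)$, whenever this set is nonempty. All the polytopes $P_B$ have the same image under $\omega$. Hence there is a constant $\kappa$, depending only on the game, with the following property:
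\begin{equation}\label{eq:hoffman}
\begin{gathered}
\text{for all }B,\ p\in P_B\text{ and }q\in\Delta(\Z),\text{ some }p'\in P_B\text{ satisfies}\\
\omega(p')=\omega(q)\quad\text{and}\quad\norm{p'-p}\le\kappa\norm{\omega(p)-\omega(q)}.
\end{gathered}
\end{equation}

The second tool reduces the game to Bayesian prediction. Fix an exploration rate $\gamma\in(0,1]$. An \emph{instance} is a triple $(f,x_{1:n},y_{1:n})$ with $f\in\F$. Write $\sigma_t=f(x_t)$ and $z_t=(\sigma_t,y_t)$. Using fresh randomness in each round, let $o_t=(a,\Phi(a,y_t))$ for a uniform $a\in\A$ with probability $\gamma$, and let $o_t=\bot$ otherwise. The \emph{history} is $G_t=(x_{1:t},o_{1:t-1})$. Given a finitely supported prior on instances, define
\[
r_t=\E\val\big(\law(z_t\mid G_t)\big).
\]

\begin{lemma}\label{lem:bayes}
Let $\mathcal S$ be a set of instances and let $U\ge0$. Suppose that $\sum_{t\le n}r_t\le U$ for every finitely supported prior on $\mathcal S$. Then some randomized rule chooses $\hat a_t$ from $G_t$ so that $\E\sum_t\ell(\hat a_t,z_t)\le U$ on every instance in $\mathcal S$. Moreover, some learner in the game has $\E\sum_t\ell(a_t,z_t)\le U+\gamma n$ on every instance in $\mathcal S$.
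\end{lemma}

\begin{proof}
A rule assigns an element of $\Delta(\A)$ to each history, so the rules form a compact convex set in the product topology. The payoff on an instance is an affine function of finitely many coordinates. Against a prior, the best rule has payoff $\sum_tr_t$. By the minimax theorem, each finite subset of $\mathcal S$ admits a rule with payoff at most $U$ on all its members. Compactness gives one rule for all of $\mathcal S$. The learner generates $o_t$ by playing uniformly with probability $\gamma$. Otherwise it plays $\hat a_t$ and ignores the feedback.
\end{proof}

\section{Adversarial Learnability}

The following is our main result.

\begin{theorem}\label{thm:adv}
For every finite game, a class $\F$ is learnable in the adversarial setting if and only if $\SCdim(\F)<\infty$. If the dimension is infinite, there is $c>0$ such that $\Reg_T(\F)\ge cT$ for all $T$.
\end{theorem}

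The difficulty in proving sufficiency is that later contexts can reveal earlier hidden states, after arbitrary delays. We first construct a realizable predictor. We then find a subsequence of rounds on which these delays are negligible.

\subsection{A Realizable Predictor for Tuples}

\begin{lemma}\label{lem:soa}
Suppose $\SCdim(\F)<\infty$. For each $m$, there are $D<\infty$ and a deterministic map from $(x_1,v^1),\dots,(x_{i-1},v^{i-1}),x_i$ to a pattern $\V_i$ of width $m$ with the following properties. The pattern $\V_i$ is never confusing. On every realizable sequence, $v^i\notin\V_i$ for at most $D$ indices $i$.
\end{lemma}

\begin{proof}
Let $\alpha$ be a realizable sequence and $\V$ a confusing pattern of width $m$. Let $\rk_\V(\alpha)$ be the largest depth of a $\V$-tree such that $\alpha$ followed by any path of the tree is realizable. Since subsequences are realizable, this rank lies between $0$ and $\SCdim(\F)$, and it cannot increase when $\alpha$ is extended. Let $\Psi(\alpha)$ be the sum of the ranks over the finitely many confusing patterns of width $m$. Let $D$ be its value on the empty sequence.

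After the past $\alpha$ and the context $x$, predict
\[
\V=\{v:\ \alpha\cdot(x,v)\text{ is realizable and }\Psi(\alpha\cdot(x,v))=\Psi(\alpha)\}.
\]
This is empty if $\alpha$ is not realizable. Suppose $\V$ were confusing. Every $v\in\V$ satisfies $\rk_\V(\alpha\cdot(x,v))=\rk_\V(\alpha)$. Joining the corresponding trees under the root $x$ would give $\rk_\V(\alpha)\ge\rk_\V(\alpha)+1$, which is impossible. On a realizable sequence, each mistake lowers $\Psi$ by at least one.
\end{proof}

\subsection{Selecting a Subsequence of Rounds}

For a set $S$ of rounds, write $\sigma_S=(\sigma_t)_{t\in S}$, and write $S<u$ if every element of $S$ precedes $u$.

\begin{lemma}\label{lem:ramsey}
For all $k\ge1$ and $\eta>0$ there is $N_0=N_0(k,\eta,|\Sigma|)$ with the following property. For every finitely supported prior, every set of $N_0$ rounds contains $S<u<t_1<\dots<t_{k+1}$ such that $W=\sigma_S$ and $K_i=(G_u,x_{1:t_i})$ satisfy
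\begin{align}
I(W;G_{t_{k+1}}\mid G_u)&\le\eta,\label{eq:stable}\\
\sum_{i=1}^kH(\sigma_{t_i}\mid W,K_{i+1})-H(\sigma_{t_1},\dots,\sigma_{t_k}\mid W,K_{k+1})&\le k\eta.\label{eq:indep}
\end{align}
\end{lemma}

\begin{proof}
Let $R=k(\lfloor\eta^{-1}\log|\Sigma|\rfloor+1)$. For each $s\in[R]$, define two colorings. For $|S|=s$ and $S<u<t<t'$, color
\[
S\cup\{u\}\ \text{ by }\ \Big\lfloor\frac{H(\sigma_S\mid G_u)}{\eta}\Big\rfloor,
\qquad
S\cup\{u,t,t'\}\ \text{ by }\ \Big\lfloor\frac{H(\sigma_t\mid\sigma_S,G_u,x_{1:t'})}{\eta}\Big\rfloor.
\]
The number of colors is bounded in terms of $k$, $\eta$ and $|\Sigma|$. Apply the finite Ramsey theorem for hypergraphs $2R$ times. If $N_0$ is large enough, we obtain $R+2k+1$ rounds on whose subsets each coloring is constant.

Let $\beta_s$ be the value of the second coloring. Conditioning reduces entropy, so $\beta_s$ is nonincreasing in $s$. It takes at most $R/k$ values. Hence $\beta_s=\dots=\beta_{s+k-1}$ for some $s\le R-k+1$. Let $S$ consist of the first $s$ selected rounds. Name the next $2k+1$ of them
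\[
u_1<t_1<u_2<t_2<\dots<u_k<t_k<t_{k+1},
\]
and put $u=u_1$.

The left side of \eqref{eq:stable} is $H(W\mid G_u)-H(W\mid G_{t_{k+1}})$, which is less than $\eta$ by the first coloring. The second coloring gives $H(\sigma_{t_i}\mid W,K_{i+1})<(\beta_s+1)\eta$. It also gives
\[
H(\sigma_{t_i}\mid W,\sigma_{t_1},\dots,\sigma_{t_{i-1}},K_{k+1})
\ge H(\sigma_{t_i}\mid W,\sigma_{t_1},\dots,\sigma_{t_{i-1}},G_{u_i},x_{1:t_{k+1}})
\ge\beta_{s+i-1}\,\eta=\beta_s\eta.
\]
The chain rule now yields \eqref{eq:indep}.
\end{proof}

The variable $W$ will play the role of the world. By \eqref{eq:stable}, the learner finds out almost nothing about it between rounds $u$ and $t_{k+1}$. By \eqref{eq:indep}, the selected actions of the benchmark are almost independent given the world and $K_{k+1}$. Moreover, the conditional law of each is almost settled by the next selected round.

\subsection{Characterizing Adversarial Learnability}

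\begin{proof}[Proof of Theorem~\ref{thm:adv}]
\textbf{Part 1: Sufficiency.}
Fix $\epsilon\in(0,1)$. Set $\gamma=\epsilon$ and $\theta=\epsilon/(8|\Sigma|)$. Choose $m$ with $\sqrt{|\Z|/m}\le\epsilon/4$. Take $D$ from Lemma~\ref{lem:soa}, and choose $k$ with $D/k\le\epsilon/4$. We choose $\eta$ at the end, as a function of these parameters and the game.

Fix a finitely supported prior and any set of $N_0(k,\eta,|\Sigma|)$ rounds, and apply Lemma~\ref{lem:ramsey}. We will show that
\begin{equation}\label{eq:goal}
\frac1k\sum_{i=1}^kr_{t_i}\le\epsilon.
\end{equation}

\emph{Simulated worlds.}
Given $G_u$, draw $W_1,\dots,W_m$ from $\law(W\mid G_u)$, independently of each other and of everything else. By \eqref{eq:stable} and Pinsker's inequality,
\begin{equation}\label{eq:swap}
\norm{\law(W_j,K_{k+1})-\law(W,K_{k+1})}\le\sqrt{2\eta}.
\end{equation}
For $i\in[k]$ and $w\in\Sigma^S$, define
\[
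p_i(w)=\law(z_{t_i}\mid W=w,K_{i+1}),\qquad
B_i(w)=\{b\in\Sigma:\ p_i(w)(\{b\}\times\Y)\ge\theta\}.
\]
If the conditioning event has probability zero, let $p_i(w)$ be uniform. Both objects are functions of $(w,K_{i+1})$. The set $B_i(w)$ is nonempty because $\theta\le1/|\Sigma|$.

Let $v^i=(B_i(W_1),\dots,B_i(W_m))$, and run the predictor of Lemma~\ref{lem:soa} on $(x_{t_i},v^i)_{i\le k}$. Its $i$th prediction $\V_i$ is a function of $J_i:=(W_1,\dots,W_m,K_i)$.

\emph{The simulated sequence is usually realizable.}
The left side of \eqref{eq:indep} equals
\[
\E\KL\Big(\law(\sigma_{t_1},\dots,\sigma_{t_k}\mid W,K_{k+1})\ \Big\|\ \bigotimes_{i=1}^k\law(\sigma_{t_i}\mid W,K_{i+1})\Big).
\]
Suppose $\prod_iB_i(W)$ contains a string outside $\F|_{x_{t_1},\dots,x_{t_k}}$. That string has probability zero under the first law and at least $\theta^k$ under the second. The divergence is then at least $-\log(1-\theta^k)\ge\theta^k$. By Markov's inequality, this happens with probability at most $k\eta\theta^{-k}$. Using \eqref{eq:swap}, a union bound over $j$, and Lemma~\ref{lem:soa}, we get
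\begin{equation}\label{eq:miss}
\frac1k\sum_{i=1}^k\Prob(v^i\notin\V_i)\le\frac Dk+m\big(k\eta\theta^{-k}+\sqrt{2\eta}\big).
\end{equation}

\emph{The worlds have almost the same signal law.}
Let $\bar\omega_i=\omega(\law(z_{t_i}\mid K_{i+1}))$. The randomness that produces $o_{t_i}$ from $y_{t_i}$ is independent of $(W,K_{i+1},z_{t_i})$. Therefore
\[
\gamma\,\E\KL\big(\omega(p_i(W))\,\|\,\bar\omega_i\big)=I(W;o_{t_i}\mid K_{i+1})\le I(W;G_{t_{k+1}}\mid G_u)\le\eta.
\]
Pinsker's inequality and \eqref{eq:swap} give
\[
\E\norm{\omega(p_i(W_j))-\bar\omega_i}\le\sqrt{2\eta/\gamma}+2\sqrt{2\eta}\le3\sqrt{2\eta/\gamma}.
\]
Move $p_i(W_j)$ into $P_{B_i(W_j)}$ by changing only the first coordinate of the hidden state. This costs at most $2|\Sigma|\theta$ in $\ell_1$ distance and preserves the signal law. Then apply \eqref{eq:hoffman}. We obtain random distributions $p'_{ij}\in P_{v^i_j}$ with
\begin{equation}\label{eq:repair}
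\omega(p'_{ij})=\bar\omega_i,\qquad
\E\norm{p'_{ij}-p_i(W_j)}\le2|\Sigma|\theta+3\kappa\sqrt{2\eta/\gamma}.
\end{equation}

\emph{Using the prediction.}
Condition on $J_i$, which fixes $\V_i$. For each $v\in\V_i$ of positive conditional probability, let $p_{j,v}=\E[p'_{ij}\mid J_i,\,v^i=v]$. This distribution lies in $P_{v_j}$, and its signal law does not depend on $j$. For the other branches, choose any $p_{j,v}\in P_{v_j}$ with a common outcome marginal. Let $\lambda$ be uniform, and let $\nu$ be the conditional law of $v^i$ given $v^i\in\V_i$. Since $\V_i$ is not confusing, some action has nonpositive $\ell$ on the resulting mixture. On the event $v^i\notin\V_i$, we bound its $\ell$ by $1$. Thus
\begin{equation}\label{eq:safe}
\val\Big(\frac1m\sum_{j=1}^m\E[p'_{ij}\mid J_i]\Big)\le\Prob(v^i\notin\V_i\mid J_i).
\end{equation}
This is also true, trivially, when $v^i\in\V_i$ has conditional probability zero.

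\emph{Returning to the true world.}
Let $q_i(w)=\E[p_i(w)\mid K_i]$. Given $K_i$, the variables $W_j$ are i.i.d.\ and independent of $K_{i+1}$. Hence $\E[p_i(W_j)\mid J_i]=q_i(W_j)$, and these probability vectors are i.i.d.\ given $K_i$, with mean $\bar q_i=\E[p_i(W_1)\mid K_i]$. Coordinate $z$ of each has conditional variance at most $\bar q_i(z)$. By Cauchy--Schwarz,
\[
\E\Big\lVert\frac1m\sum_jq_i(W_j)-\bar q_i\Big\rVert_1\le\sqrt{|\Z|/m}.
\]
Also, $\law(z_{t_i}\mid K_i)=\E[p_i(W)\mid K_i]$. By \eqref{eq:swap}, its expected distance from $\bar q_i$ is at most $\sqrt{2\eta}$. Finally, $K_i$ is a function of $G_{t_i}$, so concavity gives $r_{t_i}\le\E\val(\law(z_{t_i}\mid K_i))$.

Combining these facts with \eqref{eq:miss}, \eqref{eq:repair}, \eqref{eq:safe} and the Lipschitz property of $\val$, we obtain
\[
\frac1k\sum_{i=1}^kr_{t_i}\le
\frac Dk+2|\Sigma|\theta+\sqrt{\frac{|\Z|}m}
+mk\eta\theta^{-k}+(m+1)\sqrt{2\eta}+3\kappa\sqrt{\frac{2\eta}\gamma}.
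\]
The first three terms sum to at most $3\epsilon/4$. Choose $\eta$ so that the rest sum to at most $\epsilon/4$. This proves \eqref{eq:goal}.

It follows that fewer than $N_0$ rounds have $r_t>\epsilon$. So $\sum_{t\le T}r_t\le\epsilon T+N_0$ for every finitely supported prior, where $N_0$ depends on neither the prior nor $T$. Lemma~\ref{lem:bayes} gives $\Reg_T(\F)\le2\epsilon T+N_0$. Since $\epsilon$ was arbitrary, $\F$ is learnable.

\medskip\noindent\textbf{Part 2: Necessity.}
Suppose $\SCdim(\F)=\infty$. By Lemma~\ref{lem:width}, one confusing pattern $\V$ is shattered to every depth. Take $\lambda,\nu,p_{j,v}$ from Definition~\ref{def:pattern}, let $\bar p$ be their mixture, and put $c=\val(\bar p)>0$.

Fix a shattered tree of depth $T$. Before play, draw $j\sim\lambda$ and $v^1,\dots,v^T\sim\nu$, all independently. Then draw $z_t=(b_t,y_t)\sim p_{j,v^t}$ independently. Let $x_t$ be the context at $(v^1,\dots,v^{t-1})$. By shattering, some $f\in\F$ has $f(x_t)=b_t$ for every $t$.

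Consider the record formed by $v^1,\dots,v^{t-1}$, the actions $a_1,\dots,a_t$, and the feedback before round $t$. Given $j$, this record and $v^t$, the law of the next feedback is determined by $a_t$ and $\omega(p_{j,v^t})$, so it does not depend on $j$. By induction, the record is independent of $j$. Given $j$, it is also independent of $z_t$. Hence $z_t$ has law $\bar p$ and is independent of $a_t$. This gives $\E\,\ell(a_t,z_t)\ge c$ in every round, so some fixed instance forces regret at least $cT$.
\end{proof}

\section{Transductive and Stochastic Learnability}

In the remaining two settings, patterns with one branch suffice, and we can also determine the worst possible rate.

\subsection{Characterizing Learnability}

\begin{theorem}\label{thm:trans}
Consider a game with Helly number $h$. In both the transductive and the stochastic setting, $\F$ is learnable if and only if $\Cdim(\F)<\infty$. If the dimension is infinite, then $\Reg_T(\F)\ge cT$ for some $c>0$. If $\Cdim(\F)\le d$ and $1\le d\le T$, then
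\[
\Reg_T(\F)\le O\Big(d^{\frac1{h+2}}\,T^{\frac{h+1}{h+2}}\log^{3/2}(eT/d)\Big).
\]
\end{theorem}

The next two lemmas concern fixed contexts $x_{1:n}$, and assume $\Cdim(\F)\le d$ with $1\le d\le n$. We view $h$ elements of $\F|_{x_{1:n}}$ as a single string over the alphabet $\Gamma=\Sigma^h$. A nonempty set $E\subseteq\Gamma$ is \emph{bad} if the tuple $(\pi_1E,\dots,\pi_hE)$ of its coordinate projections is confusing. Note that enlarging the sets of a confusing tuple keeps it confusing. The first lemma is proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
There is a map that sends each $g\in(\F|_{x_{1:n}})^h\subseteq\Gamma^n$ to sets $(E_1,\dots,E_n)$ such that $g_t\in E_t$ and $E_t$ is not bad for every $t$. It takes at most $M$ values, where $\log M=O(d\log^2(en/d))$.
\end{lemma}

In Lemma~\ref{lem:product}, the sets that cover one policy depend on the other $h-1$ policies. We need to cover a single random policy by sets whose likely values cannot be confused with one another.

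\begin{lemma}\label{lem:joint}
Let $\sigma$ be a random element of $\F|_{x_{1:n}}$, and let $\theta\in(0,1/2]$. There are random sets $C=(C_1,\dots,C_n)$, jointly distributed with $\sigma$, such that $\sigma_t\in C_t\subseteq\Sigma$ and
\[
I(\sigma;C)=O\big(d\,\theta^{1-h}\log(1/\theta)\log^2(en/d)\big).
\]
Moreover, for every $t$, no tuple of sets from $\B_t=\{B\ne\emptyset:\Prob(B\subseteq C_t)>\theta\}$ is confusing.
\end{lemma}

\begin{proof}
Start with $C_t=\Sigma$, and repeatedly update the joint law of $(\sigma,C)$ as follows. Draw independent copies $(\sigma^j,C^j)$ for $j\in[h]$. Apply Lemma~\ref{lem:product} to $(\sigma^1,\dots,\sigma^h)$ to get $E=(E_1,\dots,E_n)$. Draw an independent uniform $J\in[h]$. The new law is that of
\[
\big(\sigma^J,\ (C^J_t\cap\pi_JE_t)_{t\le n}\big).
\]
This preserves the law of $\sigma$ and the relation $\sigma_t\in C_t$. Since $J$ is independent of $(\sigma^J,C^J)$, the new mutual information is at most
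\[
I(\sigma^J;J,C^J,E)\le I(\sigma;C)+\log M.
\]

Fix $t$, and let $\mu(B)=\Prob(B\subseteq C_t)$. An update never increases $\mu(B)$. Suppose that, before an update, $\B_t$ contains a confusing tuple. By passing to a subtuple and repeating entries, we may write it as $(B_1,\dots,B_h)$. With probability $\prod_j\mu(B_j)$, we have $B_j\subseteq C^j_t$ for all $j$. Since $E_t$ is not bad, there is always some $j$ with $B_j\not\subseteq\pi_jE_t$. So, for some fixed $j$,
\[
\Prob\big(B_j\subseteq C^j_t,\ B_j\not\subseteq\pi_jE_t\big)\ge\frac1h\prod_{i=1}^h\mu(B_i)\ge\frac{\theta^{h-1}}h\,\mu(B_j).
\]
The update therefore multiplies $\mu(B_j)$ by at most $1-\theta^{h-1}/h^2$.

A set leaves $\B_t$ for good after at most $k=\lceil h^2\theta^{1-h}\log(1/\theta)\rceil$ such decreases. There are fewer than $2^{|\Sigma|}$ nonempty sets. Hence $\B_t$ contains no confusing tuple after $2^{|\Sigma|}k$ updates. The same updates serve every $t$, and they leave $I(\sigma;C)\le2^{|\Sigma|}k\log M$.
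\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
\textbf{Part 1: Sufficiency.}
Fix $x_{1:n}$ with $n\ge d$, and a finitely supported prior on instances with these contexts. Draw $C$ given $\sigma=\sigma_{1:n}$ as in Lemma~\ref{lem:joint}, independently of everything else.

Condition on $o_{1:t-1}$. Let $\lambda_B$ be the conditional probability that $C_t=B$. When it is positive, let $p_B\in P_B$ be the conditional law of $z_t$ on this event. Then $z_t$ has conditional law $\bar p=\sum_B\lambda_Bp_B$. By \eqref{eq:hoffman}, we can replace each $p_B$ by a nearby $p'_B\in P_B$ with signal law $\omega(\bar p)$. No tuple from $\B_t$ is confusing, so some action $a$ has $\sum_{B\in\B_t}\lambda_B\,\ell(a,p'_B)\le0$. Thus
\[
\val(\bar p)\le\sum_{B\notin\B_t}\lambda_B+\kappa\sum_B\lambda_B\norm{\omega(p_B)-\omega(\bar p)}.
\]
The first sum has expectation at most $2^{|\Sigma|}\theta$. For the second, note that
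\[
\gamma\,\E\sum_B\lambda_B\KL\big(\omega(p_B)\,\|\,\omega(\bar p)\big)=I(C_t;o_t\mid o_{1:t-1}).
\]
These informations sum to at most $I(C;o_{1:n})\le I(C;\sigma)$. By Pinsker's inequality and Cauchy--Schwarz, $\sum_tr_t\le2^{|\Sigma|}\theta n+\kappa\sqrt{2nI(\sigma;C)/\gamma}$. So Lemma~\ref{lem:bayes} applies to the instances with contexts $x_{1:n}$, with
\[
U=O\Big(\theta n+\sqrt{n\,d\,\gamma^{-1}\theta^{1-h}\log(1/\theta)}\ \log(en/d)\Big).
\]
Set $\theta=\frac12(d/T)^{1/(h+2)}$. In the transductive setting, the choice $n=T$ and $\gamma=\theta$ gives the stated bound.

In the stochastic setting, take $\gamma=1$ and $n=\lceil2\theta T\rceil$, so that $d\le n\le T$. Play uniformly for $n-1$ rounds. In each later round, insert the current context at a uniform position $i\in[n]$ among the first $n-1$ contexts. Play the $i$th prediction of the rule that Lemma~\ref{lem:bayes} provides for this sequence. The rule needs only the first $i-1$ signals, which are available. The rearranged pairs are i.i.d., so the expected regret of this round against any fixed $f$ is at most $U/n$. The total is at most $n+TU/n=O(\theta T\log^{3/2}(eT/d))$.

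\medskip\noindent\textbf{Part 2: Necessity.}
By Lemma~\ref{lem:width}, one confusing tuple $(B_1,\dots,B_m)$ is shattered to every depth. Let $\lambda$ and $p_1,\dots,p_m$ witness that it is confusing, with value $c>0$. With one branch, the contexts in the necessity proof of Theorem~\ref{thm:adv} are deterministic. That proof therefore applies in the transductive setting.

Now consider the stochastic setting. If every $B_j$ is a singleton, use one context of a shattered sequence in every round. Given $j$, the construction is then already i.i.d. Otherwise, the contexts of a shattered sequence $x^{(1)},\dots,x^{(N)}$ are distinct. Draw $j\sim\lambda$, and then $(b^{(i)},y^{(i)})\sim p_j$ independently for $i\in[N]$. Let the data be uniform on the pairs $(x^{(i)},y^{(i)})$, and choose $f\in\F$ with $f(x^{(i)})=b^{(i)}$. Given that the $T$ sampled indices are distinct, the same proof gives expected regret at least $cT$. The probability of this event tends to $1$ as $N\to\infty$, and the regret is always at least $-T$.
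\end{proof}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:tight}
For every $h\ge1$, there is a finite game with Helly number $h$ and the following property. For every $d\ge1$, some class $\F$ with $\Cdim(\F)=d$ satisfies
\[
\Reg_T(\F)=\Omega\Big(d^{\frac1{h+2}}\,T^{\frac{h+1}{h+2}}\Big)\qquad\text{for all }T\ge(4h)^{h+2}d,
\]
in both the transductive and the stochastic setting.
\end{theorem}

We first describe the game. Let $\R=\{-1,1\}\cup\{2,\dots,h\}$. An outcome is a pair $(\rho,s)\in\R\times\{-1,1\}$, consisting of a type and a bit. The actions and their losses are
\[
\begin{array}{ll}
\text{guess }g_u,\ \ u=\pm1: & \tfrac12\,s(\rho-u)\,\one\{\rho=\pm1\},\\[3pt]
\text{fall back }e_j,\ \ 2\le j\le h: & \one\{\rho=j\},\\[3pt]
\text{claim }c_b,\ \ b\in\R: & 2\cdot\one\{\rho\ne b\},\\[3pt]
\text{query}: & 2.
\end{array}
\]
A query reveals $s$, and the other actions reveal nothing. Policies may only make claims, so we identify $\Sigma$ with $\R$. We compute with these losses. Replacing $L$ by $(L+1)/3$ puts them in $[0,1]$ and divides the regret by $3$.

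Two distributions have the same signal law exactly when they give $s$ the same mean. Guesses and fallbacks have losses in $[-1,1]$, so each such action $a$ satisfies
\begin{equation}\label{eq:dominate}
\ell\big(a,(b,(\rho,s))\big)\le L(a,(b,s)).
\end{equation}
The next lemma is proved in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
In this game, $(B_1,\dots,B_m)$ is confusing if and only if (i) $\bigcup_iB_i=\R$, and (ii) some $B_i$ has at least two elements, one of which is $1$ or $-1$. The Helly number is $h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For $N\ge2$, let $\X_N=\{N\}\times[N]^{h-1}\times[d]$. Write its elements as $x=(N,x^2,\dots,x^h,i)$, and let $\X=\bigcup_N\X_N$. For $w=(w_2,\dots,w_h)\in[N]^{h-1}$ and $\tau:\X_N\to\{-1,1\}$, define
\[
f_{N,w,\tau}(x)=\begin{cases}
\min\{j:x^j=w_j\}&\text{if }x\in\X_N\text{ and such a }j\text{ exists},\\
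\tau(x)&\text{for other }x\in\X_N,\\
1&\text{if }x\notin\X_N.
\end{cases}
\]
Let $\F$ consist of all these policies.

Suppose a confusing tuple is shattered on a sequence of contexts. By (ii), the contexts are distinct. By (i), every constant string is realized on them. The constant $-1$ places them in one $\X_N$, and the constant $j$ forces them to share the coordinate $x^j$. So there are at most $d$ of them. Conversely, $(\{-1,1\},\{2\},\dots,\{h\})$ is shattered on $d$ contexts that differ only in their last coordinate. Hence $\Cdim(\F)=d$.

Let $N=\lfloor(T/d)^{1/(h+2)}\rfloor\ge4h$. Draw $w$ and $\tau$ uniformly and independently. The contexts are i.i.d.\ uniform on $\X_N$. The type in round $t$ is $f_{N,w,\tau}(x_t)$, and the bit is drawn afresh with mean $\tau(x_t)/N$. The policy $f_{N,w,\tau}$ has zero loss. We show all contexts to the learner in advance, so the argument covers both settings.

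Given the learner's view, $w$ remains uniform and independent of $\tau$ and the bits. So the current type is $\pm1$ with probability $(1-1/N)^{h-1}\ge1/2$, and it equals each $j\ge2$ with probability at least $1/(2N)$. Let
\[
\zeta_t=\min_{u=\pm1}\Prob\big(\tau(x_t)\ne u\mid\text{the view in round }t\big).
\]
The conditional expected loss is at least $\zeta_t/(2N)$ for a guess, at least $1/(2N)$ for a fallback, and at least $\zeta_t$ for a claim. It equals $2$ for a query. If $Q$ is the expected number of queries, the expected regret is therefore at least
\[
Q+\frac1{2N}\sum_{t=1}^T\E\,\zeta_t.
\]

Condition on the contexts. Let $n_x$ be the number of occurrences of $x$, and let $Q_x$ be the expected number of queries at $x$. The divergence between bits with means $1/N$ and $-1/N$ is at most $3/N^2$. Given $\tau(x)=1$, the expected number of queries at $x$ is at most $2Q_x$. By convexity and the chain rule, the divergence between the laws of the transcript given $\tau(x)=1$ and given $\tau(x)=-1$ is at most $6Q_x/N^2$. By Pinsker's inequality, every test for $\tau(x)$ errs with probability at least $\frac12(1-\sqrt{3Q_x}/N)$.

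Since $T\ge|\X_N|=dN^{h-1}$, we have $\E\sum_xn_x^2\le2T^2/(dN^{h-1})$. Cauchy--Schwarz gives
\[
\sum_t\E\,\zeta_t\ge\frac T2-\frac{\sqrt3}{2N}\,\E\sum_xn_x\sqrt{Q_x}
\ge\frac T2\bigg(1-\sqrt{\frac{6Q}{dN^{h+1}}}\bigg).
\]
Either $Q\ge dN^{h+1}/24$, or this sum is at least $T/4$. The regret is thus at least
\[
\min\Big\{\frac{dN^{h+1}}{24},\ \frac T{8N}\Big\}=\Omega\Big(d^{\frac1{h+2}}\,T^{\frac{h+1}{h+2}}\Big).\qedhere
\]
\end{proof}

\subsection{A Separation Between the Settings}

The same game shows that Theorem~\ref{thm:adv} needs patterns with several worlds and several branches at once.

\begin{proposition}
In the game above with $h=3$, some class is learnable in the transductive and stochastic settings, but not in the adversarial setting. It becomes learnable in the adversarial setting if the outcome is revealed after every round.
\end{proposition}

\begin{proof}
Let $\X$ be the set of finite binary strings. For an infinite binary string $\alpha$, let $f_\alpha(x)=2$ if $x0$ is a prefix of $\alpha$, and let $f'_\alpha(x)=3$ if $x1$ is a prefix of $\alpha$. Both policies equal $1$ elsewhere. Let $\F$ consist of these policies and all of $\{-1,1\}^{\X}$.

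Suppose the constants $2$ and $3$ are both realized on two distinct contexts $x$ and $x'$, with $x$ no longer than $x'$. Then both $x0$ and $x1$ are prefixes of $x'$, which is impossible. By Lemma~\ref{lem:gadget}, $\Cdim(\F)\le1$.

The pattern with the two branches
\[
(\{-1,1\},\{2\},\{1\})\qquad\text{and}\qquad(\{-1,1\},\{1\},\{3\})
\]
is shattered to every depth: identify the branches with $0$ and $1$, and label each node by its own string. To see that it is confusing, take $s$ uniform and $\rho=b$ throughout, with $b=s$ in the first world. Under uniform weights, each guess and each fallback has $\ell=1/6$. Claims and the query also have positive $\ell$. Hence $\SCdim(\F)=\infty$.

With full information, every confusing pattern has a confusing projection onto one world. By \eqref{eq:dominate}, applied to $e_2$ and $e_3$, both $2$ and $3$ appear in that world. No policy takes both values, so the pattern is not shattered to depth two. All claims now follow from Theorems~\ref{thm:adv} and~\ref{thm:trans}.
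\end{proof}

\section{Discussion}

We characterized the learnable policy classes of every finite partial monitoring game in the adversarial, transductive and stochastic settings. In the last two, the worst regret exponent among learnable problems with Helly number $h$ is exactly $(h+1)/(h+2)$. Particular games and classes can have smaller exponents, and we have not classified these. For adversarial contexts, we do not know whether every learnable class has regret $O(T^{1-c})$ for some $c>0$. Adaptive adversaries also remain open, because our proof uses that future contexts are independent of the learner's exploration.

\appendix

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

We use the following estimate twice. For $c,D\ge0$ and $1\le d\le n$,
\begin{equation}\label{eq:count}
\sum_{s\le D}\binom nsc^s\le\Big(\frac nd\Big)^D\sum_{s=0}^n\binom ns\Big(\frac{cd}n\Big)^s\le\Big(\frac nd\Big)^De^{cd}.
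\end{equation}

Let $\U_1=(\F|_{x_{1:n}})^h$. A \emph{certificate} is a set $S\subseteq[n]$ together with a bad set $R_t\subseteq\Gamma$ for each $t\in S$. A nonempty set $\U\subseteq\U_1$ \emph{supports} the certificate if its projection onto $S$ contains $\prod_{t\in S}R_t$. Let $N_t(\U)$ count the certificates with $S\subseteq\{t,\dots,n\}$ that $\U$ supports, and put $N_t(\emptyset)=0$. The empty certificate shows that $N_t(\U)\ge1$ for nonempty $\U$, including when $t=n+1$.

If $\U_1$ supports a certificate in which one bad set $R$ occurs $s$ times, then $\F$ shatters the tuple $(\pi_1R,\dots,\pi_hR)$ to depth $s$. So $s\le d$, and every supported certificate has $|S|\le2^{|\Gamma|}d$. By \eqref{eq:count},
\[
\log N_1(\U_1)=O(d\log(en/d)).
\]

We read $g$ from left to right, maintaining a set $\U_t$ that contains $g$. At step $t$, let $\U_t^\xi=\{g'\in\U_t:g'_t=\xi\}$, and predict
\[
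E^*_t=\Big\{\xi\in\Gamma:\ N_{t+1}(\U_t^\xi)>\Big(1-\frac1{4|\Gamma|}\Big)N_t(\U_t)\Big\}.
\]
This set is not bad. Suppose otherwise, and write $N=N_t(\U_t)$ and $N'=N_{t+1}(\U_t)$. Since $E^*_t$ is nonempty, $3N/4<N'\le N$. For each $\xi\in E^*_t$, the set $\U_t^\xi$ fails to support fewer than $N/(4|\Gamma|)$ of the certificates counted by $N'$. So more than $N'-N/4>N/2$ of them are supported by all these sets. Adding the coordinate $t$, with the bad set $E^*_t$, extends each of them to a new certificate supported by $\U_t$. This gives $N>N'+N/2>N$, a contradiction.

If $g_t\in E^*_t$, set $E_t=E^*_t$ and $\U_{t+1}=\U_t$. Otherwise, record a mistake, and set $E_t=\{g_t\}$ and $\U_{t+1}=\U_t^{g_t}$. The singleton $\{g_t\}$ is not bad, since otherwise repeating $x_t$ would give $\Cdim(\F)=\infty$.

The quantity $N_t(\U_t)$ never increases and is always at least $1$. Each mistake multiplies it by at most $1-1/(4|\Gamma|)$. So there are at most $4|\Gamma|\log N_1(\U_1)=O(d\log(en/d))$ mistakes. Their positions, and the values of $g$ at those positions, determine $(E_1,\dots,E_n)$. A second application of \eqref{eq:count} gives $\log M=O(d\log^2(en/d))$.\qed

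\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Take $p_i\in P_{B_i}$ under which $s$ has a common mean $\beta$. If (i) or (ii) fails, then \eqref{eq:dominate} gives an action with nonpositive $\ell$ under every $p_i$, as follows.
\begin{itemize}
\item If a type $j\ge2$ lies in no $B_i$, play $e_j$.
\item If a type $-u\in\{-1,1\}$ lies in no $B_i$, play $g_u$.
\item If (ii) fails, each $B_i$ is $\{1\}$, $\{-1\}$ or a subset of $\{2,\dots,h\}$. Play $g_u$ with $u\beta=|\beta|$. Its $\ell$ is at most $(b\beta-|\beta|)/2\le0$ when $B_i=\{b\}$ with $b=\pm1$, and at most $0$ in the remaining case.
\end{itemize}
So the tuple is not confusing.

Conversely, suppose (i) and (ii) hold. The game is symmetric under exchanging the signs of bits, guesses and the types $\pm1$. We may therefore assume that some $B_i$ contains $1$ and another type $\rho'$. We use distributions under which $b=\rho$ and $\Prob(s=1)=1/4$. Under $q_1$, the pair $(\rho,s)$ is $(1,1)$ or $(\rho',-1)$. For each $\rho\in\R\setminus\{1\}$, the distribution $q_\rho$ has constant type $\rho$.

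Every action has nonnegative $\ell$ under each of these distributions. Moreover,
\[
\ell(g_{-1},q_1)=\tfrac14,\qquad\ell(g_1,q_{-1})=\tfrac12,\qquad\ell(e_j,q_j)=1,
\]
and every claim and the query have positive $\ell$ under $q_1$. So the uniform mixture of these distributions has positive value. Assign each of them to an index $i$ such that it lies in $P_{B_i}$, and average those assigned to the same index. Give each unused index weight zero, together with any element of $P_{B_i}$ that has $\Prob(s=1)=1/4$. This shows that the tuple is confusing.

Finally, $|\R|=h+1$. A set satisfying (ii), together with at most $h-1$ other sets of the tuple, covers $\R$. So the Helly number is at most $h$. It equals $h$ because $(\{-1,1\},\{2\},\dots,\{h\})$ is confusing and has no confusing proper subtuple.\qed

\end{document}
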